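\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Who moves first?\\ Election Bribery versus Delegation Bribery in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents in a liquid democracy may approve several delegates, a single delegation has to be selected from their approvals.
A briber who pays per agent can act before or after this selection.
We ask how much protection against the early briber carries over to the late one.
Suppose that after any bribery of fewer than $K$ agents, some delegation still gives an alternative $R$ votes.
We prove that there is then one fixed delegation in which it keeps $(1-k/K)R$ votes after any $k\le K$ bribes, and that this factor is optimal.
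One delegation works for all $k$ and $K$ at once.
Under the plurality rule with $r\ge2$ rivals, a sharp threshold appears.
If after every early bribery the alternative can get $R$ votes while no rival gets more than $L$, and $R/L$ exceeds $2-1/r$ by a constant, then for fixed $r$ and large $K$ some delegation withstands $\Omega(K)$ late bribes.
Below this ratio, one bribe may overturn every delegation.
These bounds are existence results.
We also reach the same threshold in polynomial time, with a larger error term.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a liquid democracy, an agent who does not wish to vote may pass its vote to another agent, who may pass it on in turn.
G\"olz et al.~\cite{golz} proposed to let each agent approve several possible delegates.
The approvals form an \emph{election graph}, from which a central rule selects a \emph{delegation}, that is, one outgoing arc per agent.

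Bentert, Boehmer, Rymar, and Tannenberg~\cite{bentert} introduced two ways to measure how safe a win is in this model.
In \textsc{Election Bribery}, the briber alters the election graph, and the delegation is selected afterwards.
In \textsc{Delegation Bribery}, the briber sees the selected delegation and then alters it.
They settled the complexity of the two problems separately, and suggested the search for a most robust delegation as future work.

We view the two problems as one game played in two orders.
A briber who moves first, and wants an alternative $t$ to lose in every delegation, has a hard task, because votes can be routed around the bribed agents.
A briber who moves second simply buys the most powerful voters.
Yet a platform that tells agents where their votes have gone, so that they can overrule their delegates, has to move first.
This leads to our question.

\begin{quote}
\emph{If every small bribery can be answered by some delegation, is there one delegation that answers every small bribery?}
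\end{quote}

If $t$ can only just be rescued, then the answer is no.
Let $K\ge 3$, and let $K+1$ agents vote directly for~$t$.
Let $K^2-K-1$ agents approve only the first of them, and let $K^2$ agents approve all of the other~$K$.
After any $K-1$ bribes, $t$ can still collect half of the $2K^2$ votes.
In every fixed delegation, however, two direct voters hold at least $K^2+1$ votes.
So $t$ needs a reserve of votes, and we determine how large this reserve has to be.

\paragraph{Related Work.}
We use the model of Bentert et al.~\cite{bentert}, in the variant where the briber pays per agent and wants a given alternative to lose.
Other forms of bribery and control in liquid democracy were studied by D'Angelo et al.~\cite{dangelo} and by Alouf-Heffetz et al.~\cite{alouf}.
These works concern the complexity of the attacker's problem.
We know of no earlier comparison of the two orders of play.

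G\"olz et al.~\cite{golz} select the delegation so as to minimize the largest voting power.
They build on Chen et al.~\cite{chen}, who turn a fractional flow to $m$ sinks into a forest while increasing the largest load by a factor of at most $1+\ln m$, and who show that a logarithmic loss is unavoidable.
We borrow the triangular graph behind that lower bound for Theorem~\ref{thm:tight}, and their node aggregation and sawtooth cycles for Theorem~\ref{thm:alg}.

The closest mathematical result is the theorem of Gy\H{o}ri~\cite{gyori} and Lov\'asz~\cite{lovasz}, by which an $m$-connected graph can be split into $m$ trees with prescribed roots and sizes.
Weighted versions appear in~\cite{chen,chandran}.
Hajiaghayi et al.~\cite{hajiaghayi} recently gave a polynomial-time algorithm, and also obtained the conclusion under weaker connectivity conditions that depend on the prescribed sizes.
Our bounds apply to arbitrary election graphs, in which many agents may sit behind small cuts and no balanced delegation need exist.
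Our main tool, Lemma~\ref{lem:exchange}, rests on Gy\H{o}ri's exchange argument (see~\cite{hoyer} for an exposition).
We arrange that argument as an induction and extend it so that it controls the power of single voters and the totals of the alternatives at the same time.

\paragraph{Our Contribution.}
Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\caption{Guarantees for one fixed delegation after $k$ bribes, with $n$ agents, $r$ rivals, and $1\le k\le K\le n$. We assume that after any bribery of fewer than $K$ agents in the election graph, some delegation gives $t$ at least $R$ votes and each rival at most $L$ votes. Here $\theta=\lfloor n/K\rfloor+1$ and $\eta=10n(k/K)^{1/3}$.}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
 & $t$ keeps at least & each rival has at most & optimal factor\\
\midrule
Majority, existence (Th.~\ref{thm:majority}) & $(1-k/K)R$ & -- & $1-k/K$ (Sec.~\ref{sec:majlimits})\\
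Plurality, existence (Th.~\ref{thm:plurality}) & $R-k\theta$ & $(2-1/r)L+(k+1)\theta$ & $2-1/r$ (Pr.~\ref{pr:threshold})\\
Polynomial time (Th.~\ref{thm:alg}) & $R-\eta$ & $(2-1/r)L+\eta$ & $2-1/r$ (Pr.~\ref{pr:threshold})\\
\bottomrule
\end{tabular}
\end{table}

After proving the exchange lemma in Section~\ref{sec:exchange}, we treat the majority rule in Section~\ref{sec:majority}.
Let $\sigma_G(j)$ be the number of votes that $t$ can still collect after the worst $j$ bribes in the election graph~$G$.
We show that there is a delegation in which, for every $k\ge1$, any $k$ bribes leave $t$ with at least
\[
\sum_{j\ge k}\frac{k}{j(j+1)}\,\sigma_G(j)
\]
votes.
The coefficients sum to one, so a late briber does no more damage than an early briber whose budget is random and is at least $K$ with probability~$k/K$.
For example, if a three-quarters majority can be restored after any $K-1$ bribes, then one delegation keeps a majority after any $K/3$ bribes.
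The formula is asymptotically tight for every convex shape of $\sigma_G$, even on acyclic graphs of outdegree two.
The delegation that attains it is the leximin delegation, which makes the \emph{weakest} direct voters of $t$ as strong as possible.
In contrast, making the strongest voter as weak as possible can miss the best robustness by a factor of~$\Omega(\sqrt n)$.

In Section~\ref{sec:plurality}, we turn to the plurality rule, where the votes that $t$ does not get must also stay divided among its $r$ rivals.
Here moving first costs a factor of $2-1/r$ in the tally of the strongest rival, however large $K$ is, and we prove a matching upper bound.
Our proofs of these bounds do not give efficient algorithms.
In Section~\ref{sec:alg}, we give a polynomial-time algorithm that attains the same factor with a larger additive error.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Graph Theory.}
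For a vertex set $X$ of a directed graph, $N^-(X)$ is the set of vertices with an arc into~$X$.
An \emph{in-tree} is a rooted tree whose arcs point towards the root.
Its \emph{size} is its number of vertices.
The \emph{subtree} of a vertex $v$ consists of $v$ and all vertices whose path to the root passes through~$v$.
A \emph{branch} is the subtree of a child of the root.
A \emph{leaf} of an in-tree is a vertex without children.

\paragraph{Election Graphs and Delegations.}
An \emph{election graph} is a directed graph $G$ in which every vertex has a path to a sink.
The sinks form the set $S(G)$ of \emph{alternatives}, and the other $n\ge1$ vertices are \emph{agents}.
We fix an alternative $t$ and call the other $r\ge1$ alternatives \emph{rivals}.
A \emph{follower} of an agent $v$ is an agent whose only incident arc leads to~$v$.

A \emph{partial delegation} is a family of vertex-disjoint in-trees in $G$, one rooted at each alternative.
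It is a \emph{delegation} if it covers all agents.
An agent \emph{votes for} the root of its tree, and its \emph{voting power} is the size of its subtree.
The roots of the branches \emph{vote directly}.
Every partial delegation extends to a delegation, since among the uncovered agents there is always one with an arc to a covered vertex.

\paragraph{Voting Rules.}
An alternative is a \emph{majority winner} if it has at least $n/2$ votes, and a \emph{plurality winner} if no alternative has more votes.

\paragraph{Bribery.}
To \emph{bribe} a set $B$ of agents is to replace their outgoing arcs by arbitrary new ones, such that the result is an election graph with the same alternatives.\footnote{Our question has a negative answer if the briber pays per arc. Suppose that one agent approves $K$ direct voters of $t$ and that all other agents follow it. Then fewer than $K$ arc changes cut off fewer than $K$ agents from $t$, but in every delegation nearly all votes use a single arc.}
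When a delegation is bribed, every bribed agent gets exactly one new arc.
It is always possible to \emph{redirect} $B$ to an alternative $s$, which gives each agent of $B$ a single arc to~$s$.
No bribery of $B$ destroys a path that avoids~$B$.

Let $\sigma_G(j)$ be the minimum, over all sets $B$ of at most $j$ agents, of the number of agents with a path to $t$ in $G-B$.
All agents with a path to $t$ can vote for $t$ at the same time.
Hence $\sigma_G(j)\ge R$ holds if and only if, after every bribery of at most $j$ agents, some delegation gives $t$ at least $R$ votes.
A delegation $D$ is itself an election graph.
If the branches at $t$ have sizes $x_1\ge x_2\ge\dots$, then
\[
\sigma_D(k)=\sum_{i>k}x_i
\]
is the number of votes that $t$ keeps after the worst $k$ bribes.
Clearly $\sigma_D(k)\le\sigma_G(k)$.

\section{An Exchange Lemma}\label{sec:exchange}

In this section, we show that whenever a family of trees cannot be rearranged to release a wanted vertex, a small cut is responsible.
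This cut will later be the set of agents to bribe.

A \emph{demand} in a directed graph $H$ is a triple $(\rho_i,n_i,\theta_i)$ consisting of a vertex $\rho_i$, an integer $n_i\ge0$, and a cap $\theta_i\in\{1,2,\dots\}\cup\{\infty\}$.
Its \emph{weight} is $w_i=\max\{1,\lceil n_i/\theta_i\rceil\}$, which is $1$ if $\theta_i=\infty$.
Given demands with distinct roots $\rho_i$, a \emph{packing} is a family of vertex-disjoint in-trees $P_i$ in $H$ such that $P_i$ has root $\rho_i$, exactly $n_i$ further vertices, and only branches of size at most~$\theta_i$.

\begin{lemma}\label{lem:exchange}
Suppose that a packing exists and that every packing covers the vertex set~$Z$.
Then there are disjoint vertex sets $Q$ and $B$ such that
\begin{enumerate}
\item[(a)] $Q\cup B$ contains $Z$, all roots $\rho_i$, and $N^-(Q)$,
\item[(b)] $|B|\le\sum_i w_i$, and
\item[(c)] $|Q|\le\sum_{i:\,\rho_i\in Q}n_i$.
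\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of vertices of~$H$.
If $Z$ contains only roots, then let $Q=\emptyset$ and let $B$ be the set of all roots.
Otherwise, fix a vertex $z\in Z$ that is not a root, and choose a packing in which the subtree of $z$ is as small as possible.
Say that $z$ lies in~$P_1$.

Let $\mathcal J$ consist of the subtree of $z$ and of all branches of $P_1$ that have size exactly $\theta_1$ and do not contain~$z$.
Then $1\le|\mathcal J|\le1+\lfloor(n_1-1)/\theta_1\rfloor=w_1$.
Let $Q_0$ be the set of the remaining vertices of $P_1$, which includes~$\rho_1$.
We form a new instance on $H-Q_0$.
We replace the first demand by one demand for each tree in $\mathcal J$, which asks for a tree of the same root and size and has cap~$\infty$.
All other demands stay.
The new instance has a packing, and we claim that each of its packings covers
\[
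Z'=(Z\cup N^-(Q_0))\setminus Q_0 .
\]

Take a packing of the new instance.
Attach the trees that replace $\mathcal J$ to $P_1[Q_0]$, using the arcs that their roots had in~$P_1$.
This gives a packing of the old instance in which the branches at $\rho_1$ and the subtree of $z$ have their former sizes.
In particular, $Z\setminus Q_0$ is covered.
Suppose that some $a\in N^-(Q_0)\setminus Q_0$ is uncovered.
Attach $a$ to one of its out-neighbors in $Q_0$, and delete a leaf of the subtree of~$z$.
The vertex $a$ forms a new branch, or joins a branch of size less than $\theta_1$, or joins the branch that has just lost a vertex.
So we again have a packing of the old instance.
In it, $z$ is uncovered or has a smaller subtree, and both are impossible.
This proves the claim.

By induction, we obtain sets $Q'$ and $B$ for the new instance and~$Z'$.
Let $Q=Q_0\cup Q'$.
Property~(a) holds because $\rho_1\in Q_0$ and $Z\cup N^-(Q_0)\subseteq Q_0\cup Z'$, and because every in-neighbor of $Q'$ outside $Q_0$ lies in $Q'\cup B$.
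Property~(b) holds because $|\mathcal J|\le w_1$.
For~(c), note that $Q_0$ and the non-root vertices of the trees in $\mathcal J$ together number $n_1+1-|\mathcal J|\le n_1$.
\end{proof}

We record the special case that concerns $t$ alone.
Given a cap $\theta$, we call a branch \emph{full} if its size is exactly~$\theta$.

\begin{lemma}\label{lem:augment}
Let $P$ be an in-tree in $G$ with root $t$ and $p$ agents whose branches have size at most~$\theta$, and let $q$ of them be full.
If $\sigma_G(q)>p-q$, then one can replace the full branches by branches with the same roots and sizes, and then attach one more agent to $t$ or to a branch that is not full.
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of $t$ and the vertices of the branches that are not full.
In the graph $G-(\Lambda\cup S(G))$, create a demand $(\rho,\theta-1,\infty)$ for the root $\rho$ of each full branch, and let $Z=N^-(\Lambda)\setminus\Lambda$.
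A packing that misses a vertex of $Z$ gives the conclusion.
If there is none, then Lemma~\ref{lem:exchange} gives sets $Q$ and $B$ with $|B|\le q$ and $|Q|\le q(\theta-1)$ such that every arc entering $\Lambda\cup Q$ starts in~$B$.
Only agents of $\Lambda\cup Q$ can then reach $t$ in $G-B$.
Thus $\sigma_G(q)\le(p-q\theta)+q(\theta-1)=p-q$, a contradiction.
\end{proof}

\section{Majority Rule}\label{sec:majority}

Under the majority rule, only the number of votes for $t$ matters.
In Section~\ref{sec:leximin}, we bound $\sigma_D$ from below in terms of $\sigma_G$ for a suitable delegation~$D$.
In Section~\ref{sec:majlimits}, we show that the bound cannot be improved, and that minimizing the largest voting power is no substitute for our choice of~$D$.

\subsection{Leximin Delegations}\label{sec:leximin}

Let $T$ be the set of agents with an arc to $t$, and let $m=|T|$.
A \emph{$t$-delegation} is a delegation in which all agents of $T$ vote directly for $t$ and all agents with a path to $t$ vote for~$t$.
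Every in-tree rooted at $t$ in which all of $T$ votes directly extends to a $t$-delegation: first grow this tree for as long as possible, and then cover the remaining agents.
Let $x_1\ge\dots\ge x_m$ be the voting powers of the agents in~$T$.
A $t$-delegation is \emph{leximin} if it maximizes $x_m$, subject to this maximizes $x_{m-1}$, and so on.

\begin{theorem}\label{thm:majority}
Let $D$ be a leximin $t$-delegation of an election graph~$G$.
Then $\sigma_D(0)=\sigma_G(0)$, and for every $k\ge1$,
\[
\sigma_D(k)\ \ge\ \sum_{j\ge k}\frac{k}{j(j+1)}\,\sigma_G(j).
\]
In particular, $\sigma_D(k)\ge(1-k/K)\,\sigma_G(K-1)$ for all $K\ge1$ and $0\le k\le K$.
\end{theorem}

\begin{proof}
The first claim holds for every $t$-delegation.
The main step is to show that
\begin{equation}\label{eq:cert}
\sigma_G(j)\ \le\ \sum_{i=1}^m\min\{x_i,x_{j+1}\}\qquad\text{for }1\le j<m .
\end{equation}
Let $\theta=x_{j+1}+1$.
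Delete leaves from the tree of $t$ until each branch of size more than $\theta$ has size~$\theta$.
The resulting tree has $q\le j$ full branches.
If it has $p$ agents, then the right-hand side of~\eqref{eq:cert} equals $p-q$.

Suppose that~\eqref{eq:cert} fails.
Then $\sigma_G(q)\ge\sigma_G(j)>p-q$, so Lemma~\ref{lem:augment} applies.
All agents of $T$ are already roots of branches, so the additional agent joins a branch that is not full.
Extend the new tree to a $t$-delegation~$D'$.
If we truncate all voting powers at $\theta$, then every agent of $T$ has at least as much power in $D'$ as in $D$, and one has more.
Sort both truncated vectors increasingly.
At the first position where they differ, the entry for $D$ is the smaller one and hence is less than~$\theta$.
Neither this entry nor any earlier entry of either vector is affected by the truncation.
So $D$ is not leximin, and this contradiction proves~\eqref{eq:cert}.

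The right-hand side of~\eqref{eq:cert} equals $jx_{j+1}+\sigma_D(j)=(j+1)\sigma_D(j)-j\sigma_D(j+1)$.
Therefore
\[
\frac{\sigma_G(j)}{j(j+1)}\ \le\ \frac{\sigma_D(j)}{j}-\frac{\sigma_D(j+1)}{j+1}.
\]
For $j\ge m$, both sides are zero.
Summing over $j\ge k$ gives the stated bound.
The last claim follows because $\sigma_G$ is nonincreasing and $\sum_{j=k}^{K-1}\frac{k}{j(j+1)}=1-\frac kK$.
\end{proof}

Suppose that $\sigma_G(j)=\sigma_G(0)-j$ for all $j<m$, which says that fewer than $m$ agents never cut off anyone else.
Applying~\eqref{eq:cert} with $j$ equal to the number of powers that exceed $x_m$ then shows that all powers differ by at most one.
So~\eqref{eq:cert} extends the balanced case of the directed Gy\H{o}ri--Lov\'asz theorem to graphs of arbitrary connectivity.

The theorem answers our question for the majority rule.
It also shows that a leximin delegation is within a logarithmic factor of the most robust one.

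\begin{corollary}\label{cor:majority}
Let $D$ be a leximin $t$-delegation.
\begin{enumerate}
\item[(i)] If $\sigma_G(K-1)\ge R\ge n/2$, then $t$ remains a majority winner in $D$ after any bribery of at most $K(1-\frac{n}{2R})$ agents.
\item[(ii)] For every delegation $D'$ and all $1\le k\le m$, we have $\sigma_D(k)\ge\sigma_{D'}(\lceil k(1+\ln\frac mk)\rceil)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(i) is immediate.
For~(ii), let $y_1\ge\dots\ge y_m$ be the sizes of the branches at $t$ in $D'$, padded with zeros.
Since $\sigma_G(j)\ge\sum_{i>j}y_i$, Theorem~\ref{thm:majority} gives
\[
\sigma_D(k)\ \ge\ \sum_{i>k}y_i\Bigl(1-\frac ki\Bigr)=\sum_{i=1}^m y_i-\sum_{i=1}^m y_i\min\Bigl\{1,\frac ki\Bigr\}.
\]
The coefficients in the last sum lie in $[0,1]$ and add up to at most $k(1+\ln\frac mk)$.
Hence that sum is at most the sum of the $\lceil k(1+\ln\frac mk)\rceil$ largest~$y_i$.
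\end{proof}

\subsection{Limits}\label{sec:majlimits}

The factor $1-k/K$ is optimal.
Let $K$ agents vote directly for $t$, and let $M$ further agents approve all of them.
Then $\sigma_G(K-1)=M+1$, while every delegation has $\sigma_D(k)\le(1-k/K)(M+K)$, and $M$ can be arbitrarily large.

The full formula is optimal as well, for every convex shape of~$\sigma_G$.
In the next statement, the error term $m^2$ does not depend on the scale~$M$.

\begin{theorem}\label{thm:tight}
Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be integers, let $M$ be a positive multiple of $m!$, and let $\varphi(j)=M\sum_{i>j}\lambda_i$.
There is an acyclic election graph $G$ of outdegree at most two such that $\sigma_G(j)\ge\varphi(j)$ for all $j$, while for all delegations $D$ and all $k\ge1$,
\[
\sigma_D(k)\ \le\ \sum_{j\ge k}\frac{k}{j(j+1)}\,\varphi(j)+m^2 .
\]
\end{theorem}

\begin{proof}
For $1\le i\le m$, layer $i$ consists of \emph{hub agents} $u_{i,1},\dots,u_{i,i}$, each with $M\lambda_i/i$ followers.
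For $i<m$, the hub $u_{i,a}$ approves $u_{i+1,a}$ and $u_{i+1,a+1}$.
The hubs of layer $m$ vote directly for~$t$.
The only rival is an isolated vertex.

We first bound~$\sigma_G(j)$.
Let $B$ be a set of at most $j$ agents.
We may assume that $B$ contains only hubs, since a follower can be replaced by its hub.
Consider the random walk that moves from $u_{i,a}$ to $u_{i+1,a+1}$ with probability $a/(i+1)$, and to $u_{i+1,a}$ otherwise.
It maps the uniform distribution on a layer to the uniform distribution on the next, because $\frac1i\bigl(\frac{a-1}{i+1}+\frac{i+1-a}{i+1}\bigr)=\frac1{i+1}$.
Let $\pi_i$ be the fraction of the hubs of layer $i$ all of whose paths to $t$ meet $B$, and let $l(b)$ denote the layer of a hub~$b$.
Starting the walk uniformly in layer $i$ shows that $\pi_i\le\sum_{b\in B:\,l(b)\ge i}1/l(b)$.
Hence $\sum_i\pi_i\le|B|\le j$.
As $\pi_i\le1$, the number of followers that are cut off is $M\sum_i\lambda_i\pi_i\le M\sum_{i\le j}\lambda_i$.
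So $\sigma_G(j)\ge\varphi(j)$.

Now let $D$ be a delegation.
For $i=1,\dots,m$ in turn, choose a set $Y_i$ of $\min\{i,k\}$ hubs of layer $i$ that contains the delegates of $Y_{i-1}$, where $Y_0=\emptyset$.
Deleting $Y_m$ from $D$ cuts off all sets $Y_i$ and their followers.
This leaves at most $m^2$ hubs, and the number of remaining followers is at most
\[
M\sum_{i>k}\lambda_i\Bigl(1-\frac ki\Bigr)=\sum_{j\ge k}\frac{k}{j(j+1)}\,\varphi(j).\qedhere
\]
\end{proof}

One might expect a robust delegation to arise from the objective of G\"olz et al.~\cite{golz}.
The next example shows that this can fail by a factor of $\Omega(\sqrt n)$, compared with the logarithmic factor of Corollary~\ref{cor:majority}.

\begin{proposition}\label{pr:minmax}
For every $K\ge1$, there is an acyclic election graph of outdegree at most two with $n=16K^2+4K+3$ agents and the following property.
In the unique delegation that minimizes the largest voting power, two bribes take the majority from $t$, while in another delegation $t$ keeps the majority after any bribery of at most $K/2$ agents.
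\end{proposition}

\begin{proof}
The direct voters of $t$ are $z,b_1,b_2$, and $u_1,\dots,u_{2K}$, and the only rival is isolated.
Each $u_i$ has $2K$ followers.
We add a path $y_1\to\dots\to y_{2K}\to z$, give $y_1$ a total of $4K^2$ followers, and let each $y_i$ also approve~$u_i$.
Finally, for each $i\le2K$, we add an agent $g_i$ with $4K-1$ followers.
It approves $y_i$, and also $b_1$ if $i\le K$ and $b_2$ otherwise.

If the whole path is used and each $g_i$ delegates to $b_1$ or $b_2$, then the largest power is that of $z$, namely $4K^2+2K+1$.
In any other delegation, either the vote of $y_1$ reaches some $u_i$, or it reaches $z$ together with the vote of some~$g_i$.
Both cases give a larger power.
So the first delegation is the unique optimum, and in it $z$ and $b_1$ hold $8K^2+2K+2>n/2$ votes.
If instead each $g_i$ delegates to $y_i$ and each $y_i$ to $u_i$, then $k\le K/2$ bribes take at most $4K^2+k(6K+2)<n/2$ votes.
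\end{proof}

\section{Plurality Rule}\label{sec:plurality}

Under the plurality rule, we must also keep every rival small.
For integers $K\ge1$ and $R,L\ge0$, we call $G$ \emph{$(K,R,L)$-resilient} if, after every bribery of fewer than $K$ agents, some delegation gives $t$ at least $R$ votes and each rival at most $L$ votes.

We start with an obstacle that has no counterpart for the majority rule.
When an early briber hands a large block of votes to one rival, the other votes can be steered away from that rival.
After a late bribery they cannot.
The numbers below are those of Graham's worst case for list scheduling~\cite{graham}.

\begin{proposition}\label{pr:threshold}
For all $r\ge2$, $K\ge1$, and $\varepsilon>0$, there is an acyclic $(K,R,L)$-resilient election graph with $r$ rivals and $R\ge(2-1/r-\varepsilon)L$ such that in every delegation, one bribe prevents $t$ from being a plurality winner.
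\end{proposition}

\begin{proof}
Let $M$ be large.
An agent $g$ with $rM-1$ followers votes directly for some rival.
There are $(r-1)rM$ \emph{flexible agents}, each with an arc to every rival, and $(2r-1)M-1$ agents whose only arc leads to~$t$.
In every delegation, some rival gets the votes of at least $(r-1)M$ flexible agents.
Redirecting $g$ to this rival gives it at least $(2r-1)M$ votes, which is more than $t$ has.

Now bribe fewer than $K$ agents in the election graph, and take any delegation of the result.
It gives $t$ at least $R=(2r-1)M-K$ votes.
Choose $r-1$ rivals for which $g$ does not vote.
At most one unbribed flexible agent lies on the path of~$g$.
Reassign all other unbribed flexible agents to the chosen rivals, at most $rM$ to each.
Every rival then has at most $rM+1$ votes from unbribed agents, and so at most $L=rM+K$ votes in total.
As $M$ grows, $R/L$ tends to $2-1/r$.
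\end{proof}

We now show that no election graph is worse than this one, up to an error of order $(k+1)n/K$.

\begin{theorem}\label{thm:plurality}
Let $G$ be a $(K,R,L)$-resilient election graph with $n$ agents and $r$ rivals, and let $\theta=\lfloor n/K\rfloor+1$.
There is a delegation in which, for every $k\ge0$ and after any bribery of $k$ agents, $t$ has at least $R-k\theta$ votes and each rival has at most $(2-1/r)L+(k+1)\theta$ votes.
\end{theorem}

\begin{proof}
Note that $n/\theta<K$.
Let $\ell$ be the smallest multiple of $\theta$ that is larger than $(1-1/r)L$.
Call a partial delegation \emph{admissible} if all its branches have size at most $\theta$ and each rival has at most $\ell$ votes.
Choose an admissible partial delegation $P$ that maximizes the number $p$ of votes for $t$ and, subject to this, minimizes the number $E$ of uncovered agents.
We show that
\begin{equation}\label{eq:partial}
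p\ge R\qquad\text{and}\qquad E\le L .
\end{equation}
This suffices.
Indeed, extend $P$ to a delegation and bribe $k$ agents.
An agent covered by $P$ can change its vote only if its branch in $P$ contains a bribed agent, and there are at most $k\theta$ such agents.
So $t$ keeps at least $p-k\theta$ votes, and each rival has at most $\ell+E+k\theta\le(2-1/r)L+(k+1)\theta$ votes.

\medskip
\textbf{Votes for $t$.}
Every in-tree rooted at $t$ with branches of size at most $\theta$ is admissible when the rivals get no votes.
So the tree of $t$ in $P$ is a largest such tree.
It has $q\le n/\theta<K$ full branches.
Lemma~\ref{lem:augment} and resilience give $p\ge\sigma_G(q)\ge R$.

\medskip
\textbf{Uncovered agents.}
Call a rival \emph{saturated} if it has exactly $\ell$ votes in $P$, and call all other alternatives, including $t$, \emph{open}.
Let $\Lambda$ consist of the open alternatives and the vertices of those of their branches that are not full.
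In $G-\Lambda$, we create the following demands:
\begin{itemize}
\item $(s,\ell,\theta)$ for each saturated rival $s$, of weight $\ell/\theta$, and
\item $(\rho,\theta-1,\infty)$ for the root $\rho$ of each full branch at an open alternative, of weight~$1$.
\end{itemize}
Then $P-\Lambda$ is a packing.
Each unit of weight accounts for $\theta$ agents, so the total weight is at most $n/\theta<K$.
Every packing can be combined with $P[\Lambda]$ into an admissible partial delegation with the same tallies as~$P$.
If it missed a vertex of $Z=N^-(\Lambda)\setminus\Lambda$, then we could attach this vertex to $\Lambda$ and remain admissible, against the choice of~$P$.
So Lemma~\ref{lem:exchange} yields sets $Q$ and $B$ with $|B|<K$.

Let $X=\Lambda\cup Q$, and let $F$ be the set of saturated rivals in~$B$.
By~(a), every arc entering $X$ starts in $B$, and all alternatives outside $F$ lie in~$X$.
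The demands of the rivals in $F$ do not contribute to the bound in~(c), so $X$ contains at most $n-E-|F|\ell$ agents.
Choose a rival $s$, from $F$ if $F\neq\emptyset$, and redirect the agents of $B$ to $s$ in the election graph.
Now no arc enters~$X$.
So in every delegation, all agents outside $X$ vote for rivals in $F\cup\{s\}$.
Resilience gives
\[
E+|F|\,\ell\ \le\ \max\{1,|F|\}\cdot L .
\]
If $F=\emptyset$, then this says that $E\le L$.
Otherwise, $E\le|F|(L-\ell)\le|F|L/r\le L$.
\end{proof}

Together with Proposition~\ref{pr:threshold}, the next corollary shows that $2-1/r$ is a sharp threshold.

\begin{corollary}\label{cor:plurality}
Let $0<\varepsilon\le1$, and let $G$ be $(K,R,L)$-resilient with $R\ge(2-1/r+\varepsilon)L$.
There is a delegation in which $t$ remains a plurality winner after any bribery of $k$ agents, whenever $2k+1\le\frac{\varepsilon K}{6(r+1)}$.
\end{corollary}

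\begin{proof}
If each rival has at most $L$ votes, then $t$ has at least $n-rL$.
So we may assume that $R\ge n-rL$.
As $L\le R$, this gives $R\ge n/(r+1)>0$.
In particular, the early briber cannot afford all agents, so $K\le n$ and $\theta\le2n/K$.
Moreover,
\begin{equation}\label{eq:lead}
R-(2-1/r)L\ \ge\ \frac{\varepsilon R}{3}\ \ge\ \frac{\varepsilon n}{3(r+1)} .
\end{equation}
The right-hand side is at least $(2k+1)\theta$, and Theorem~\ref{thm:plurality} applies.
\end{proof}

\section{Computing a Robust Delegation}\label{sec:alg}

Deciding whether $t$ is a plurality winner in some delegation is NP-hard already for two rivals~\cite{bentert}.
In this section, we show that above the threshold one can nevertheless find a robust win efficiently, provided that $K$ is large.
The algorithm does not have to verify resilience.
It rounds a flow using the operations of Chen et al.~\cite{chen}, with a rule for moving flow between direct voters that keeps the tally of every alternative nearly fixed.

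\begin{theorem}\label{thm:alg}
Given a $(K,R,L)$-resilient election graph, the numbers $K$ and $L$, and an integer $k$ with $1\le k\le K\le n$, one can compute in polynomial time a delegation with the following property.
After any bribery of at most $k$ agents, $t$ has at least $R-\eta$ votes and each rival has at most $(2-1/r)L+\eta$ votes, where $\eta=10n(k/K)^{1/3}$.
\end{theorem}

\begin{proof}
Let $\theta$ and $\ell$ be as in the proof of Theorem~\ref{thm:plurality}.
Let $\gamma=(k/K)^{1/3}$ and $C=\lceil1/\gamma\rceil$.

\medskip
\textbf{Initial flow.}
Consider integral flows in $G$ in which each agent has supply $0$ or $1$, the outflow of each agent (its supply plus its inflow) is at most $\theta$, and each rival absorbs at most $\ell$ units.
We first maximize the amount absorbed by~$t$.
We then maximize the total amount by augmenting paths, which do not decrease the amount absorbed by~$t$.
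Let $\beta_s$ be the amount that alternative $s$ absorbs.
Every admissible partial delegation defines such a flow.
So~\eqref{eq:partial} implies that $\beta_t\ge R$ and $\sum_s\beta_s\ge n-L$.

We give each arc into an alternative $s$ its own sink, called a \emph{slot} of~$s$.
Agents will be merged into slots, and the agents merged into one slot will form one branch.
For a slot $i$, let $a_i$ be the total supply of the agents merged into it, let $y_i$ be its inflow, and let $b_i=a_i+y_i$.
We maintain that the flow is integral, that all outflows of agents and all $y_i$ are at most $\theta$, and that $a_i\le C\theta$.
Arcs without flow are discarded, and parallel arcs are combined.
While flow remains, we normalize it and then either merge or shift.

\medskip
\textbf{Normalize.}
Consider the flows on the remaining arcs that have the current supplies and slot inflows and do not exceed the current flow on any arc between two agents.
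Choose one that minimizes the total flow on arcs between agents.
This is a minimum-cost flow problem, so it has an integral optimum.
The optimum has no directed cycle, and no outflow has increased.
Let $\Gamma$ be the undirected bipartite graph formed by the arcs into slots.
By pushing flow around cycles of $\Gamma$ until an arc vanishes, we make $\Gamma$ a forest.

We claim that some tree $Y$ of $\Gamma$ contains no agent that sends flow to another agent.
Otherwise, choose such an agent $p_Y$ in each tree $Y$, and a flow-carrying path from $p_Y$ to a slot whose first arc leads to an agent.
Let $\pi(Y)$ be the tree that contains this slot.
The map $\pi$ has a cycle.
For each $Y$ on this cycle, remove a small amount $\delta>0$ from the path of $p_Y$, and send $\delta$ from $p_{\pi(Y)}$ to the last vertex of that path along the tree $\pi(Y)$, decreasing the flow on backward arcs.
This preserves all supplies and slot inflows and contradicts optimality.
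We fix a tree $Y$ as in the claim.

\medskip
\textbf{Merge.}
Suppose that some agent $v$ has degree one in~$Y$.
Then all its flow goes to a single slot~$i$.
We fix a corresponding arc of $G$ as the delegation arc of $v$, add the supply of $v$ to $a_i$, and let the arcs that entered $v$ enter $i$ instead.
This leaves $b_i$ unchanged and does not increase~$y_i$.
If now $a_i=C\theta$, then we \emph{close} the slot: in a decomposition of the flow into unit paths, we delete the $y_i$ paths that end in $i$ and set the supplies of their first vertices to zero.
A closed slot keeps the value $b_i$ that it had just before this deletion.

\medskip
\textbf{Shift.}
Otherwise, $Y$ contains two slots $i$ and $j$ of degree one.
Alternately adding and subtracting $\delta$ along the path between them changes $y_i$ by $\delta$ and $y_j$ by $-\delta$, and preserves all other slot inflows and all outflows.
The flow stays nonnegative for $\delta$ in an interval around zero with integral endpoints, and at each endpoint some arc vanishes.
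Both $y_i$ and $y_j$ stay at most $\theta$, as each is the flow on a single arc out of an agent.
Consider
\[
\Psi=\sum_{s\in S(G)}\Bigl(\sum_{h\text{ slot of }s}b_h-\beta_s\Bigr)^2-\sum_{h\text{ slot}}b_h^2 .
\]
The coefficient of $\delta^2$ in $\Psi$ is $0$ if $i$ and $j$ belong to different alternatives, and $-2$ otherwise.
So $\Psi$ is concave in $\delta$, and we move to an endpoint at which $\Psi$ has not increased.

\medskip
\textbf{Analysis.}
Every round removes an arc, so the running time is polynomial.
At the end, the merged agents form a partial delegation, which we extend arbitrarily.
Initially $\Psi\le0$, and only shifts change~$\Psi$.
The sum of all $b_i$ never changes and is at most $n$, and $b_i\le(C+1)\theta$.
Hence, for each alternative $s$, the values $b_i$ of its slots add up to within $\Delta=\sqrt{(C+1)\theta n}$ of~$\beta_s$.

Call an agent \emph{counted} if it had supply $1$ when it was merged.
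The branch of slot $i$ contains $a_i$ counted agents.
At the end, $b_i=a_i$ unless $i$ is closed, and in that case $b_i-a_i\le\theta$.
At most $n/(C\theta)$ slots are closed, so $\sum_i(b_i-a_i)\le n/C$.
It follows that $t$ has at least $R-\Delta-n/C$ counted votes, that each rival has at most $\ell+\Delta$ counted votes, and that at most $L+n/C$ agents are not counted.
Bribing $k$ agents changes at most $kC\theta$ counted votes.
Since $\ell+L\le(2-1/r)L+\theta$, both claimed bounds hold with the error term
\[
\frac nC+\Delta+k(C+1)\theta\ \le\ \gamma n+\sqrt6\,\gamma n+6\gamma^2n\ \le\ 10\gamma n .
\]
Here we used $C+1\le3/\gamma$ and $\theta\le k\theta\le2\gamma^3n$.
\end{proof}

By~\eqref{eq:lead}, under the assumptions of Corollary~\ref{cor:plurality}, the computed delegation keeps $t$ a plurality winner against $k$ bribes whenever $1\le k\le\bigl(\frac{\varepsilon}{60(r+1)}\bigr)^3K$.
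For the majority rule, Theorem~\ref{thm:alg} can be used with $R=\sigma_G(K-1)$ and $L=n$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have compared bribery before and after the selection of a delegation.
Under the majority rule, a leximin delegation turns protection against the first kind into protection against the second at the best possible worst-case rate.
Under the plurality rule, such a transfer is guaranteed above the ratio $2-1/r$ and can fail completely below it.
We see three directions for further work.

First, we do not know whether the exact guarantees of Theorems~\ref{thm:majority} and~\ref{thm:plurality} can be met in polynomial time.
The natural target is an algorithm for Lemma~\ref{lem:exchange} that, given a packing, returns either a packing that misses a vertex of $Z$ or the sets $Q$ and~$B$.
This would extend the algorithm of Hajiaghayi et al.~\cite{hajiaghayi} to graphs without any connectivity assumption.

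Second, the delegation of Theorem~\ref{thm:majority} serves all values of $K$, whereas that of Theorem~\ref{thm:plurality} depends on $K$ and~$L$.
It would be interesting to find a single delegation that serves all budgets under the plurality rule.

Third, our delegations are chosen to protect a given alternative.
A platform may have to select the delegation before the direct voters reveal their votes, and one can ask how much robustness this further commitment costs.

\begin{thebibliography}{99}

\bibitem{alouf}
S.~Alouf-Heffetz, T.~Inamdar, P.~Jain, Y.~More, and N.~Talmon.
Controlling delegations in liquid democracy.
arXiv:2403.07558, 2024.

\bibitem{bentert}
M.~Bentert, N.~Boehmer, M.~Rymar, and H.~Tannenberg.
Who won? Winner determination and robustness in liquid democracy.
arXiv:2205.05482, 2022.

\bibitem{chandran}
L.~S.~Chandran, Y.~K.~Cheung, and D.~Issac.
Spanning tree congestion and computation of generalized Gy\H{o}ri--Lov\'asz partition.
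In \emph{Proceedings of ICALP}, 2018.

\bibitem{chen}
J.~Chen, R.~D.~Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta.
(Almost) tight bounds and existence theorems for single-commodity confluent flows.
\emph{Journal of the ACM} 54(4), 2007.

\bibitem{dangelo}
G.~D'Angelo, E.~Delfaraz, and H.~Gilbert.
Computation and bribery of voting power in delegative simple games.
In \emph{Proceedings of AAMAS}, 2022.

\bibitem{golz}
P.~G\"olz, A.~Kahng, S.~Mackenzie, and A.~D.~Procaccia.
The fluid mechanics of liquid democracy.
arXiv:1808.01906, 2018.

\bibitem{graham}
R.~L.~Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal} 45:1563--1581, 1966.

\bibitem{gyori}
E.~Gy\H{o}ri.
On division of graphs to connected subgraphs.
In \emph{Combinatorics (Keszthely, 1976)}, Colloq.\ Math.\ Soc.\ J\'anos Bolyai 18, pages 485--494.

\bibitem{hajiaghayi}
M.~T.~Hajiaghayi, M.~JafariRaviz, A.~Kaviani, and S.~Mohammadkhani.
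Breaking the exponential barrier: The first polynomial-time algorithm for the Gy\H{o}ri--Lov\'asz theorem.
arXiv:2608.30945, 2026.

\bibitem{hoyer}
A.~Hoyer and R.~Thomas.
The Gy\H{o}ri--Lov\'asz theorem.
arXiv:1605.01474, 2016.

\bibitem{lovasz}
L.~Lov\'asz.
A homology theory for spanning trees of a graph.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 30:241--251, 1977.

\end{thebibliography}

\end{document}
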